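\documentclass{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dist}{dist}
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Slow Convergence in Linear Latent Structure Models]
      {Linear Latent Structure Models:
       Identifiable Subspaces with Doubly Exponentially Small
       Convergence Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
An identifiable supporting subspace of a linear latent structure (LLS)
model can be estimated from $N$ individuals at some rate $N^{-1/a}$.
We study how large $a$ may have to be for $J$ binary measurements and
an unrestricted mixing distribution. In the worst case over all
dimensions, $\log_2\log_2 a=J+O(\log J)$.

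Slow convergence also occurs in low dimension and with all response
patterns having positive probability. For every fixed dimension
$K\ge4$, the worst value of $\log a$ lies between constant multiples of
$J^{K-3}$ and $J^{K-2}\log J$. The lower bounds hold for every
estimator, on special one-parameter families of models in each of which
the subspace is identifiable.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:Introduction}

We investigate how much accuracy is guaranteed by identifiability in
linear latent structure (LLS) analysis. An LLS model, as introduced by
\citet{Kovtun}, describes $J$ categorical measurements by a mixture of
independent distributions. The mixing distribution is arbitrary, except
that it must lie in a $K$-dimensional subspace. This supporting
subspace is the first quantity estimated, and the other estimates are
computed from it.

Theorem 5.1 of \citet{Kovtun} asserts that an identifiable model can be
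estimated consistently. It gives no rate. As the frequencies in a
sample of size $N$ converge at rate $N^{-1/2}$, one may hope to add to
the theorem a rate $N^{-1/a}$ with a moderate $a$. We show, for binary
measurements, that a rate of this form always holds for the subspace,
but that its worst-case exponent satisfies
\[
  \log_2\log_2 a=J+O(\log J).
\]
Thus $\log a$ equals the number of response patterns up to a power of
$J$. The extremal examples have $K=J-7$, and some of their response
patterns have probability zero. On these examples, no estimator attains
even a certain constant accuracy before $N$ is triply exponential in $J$.

A second construction has no zero probabilities and works in small
dimension. For every fixed $K\ge4$ and large $J$, the worst case satisfies
\[
  c_K J^{K-3}\le\log a\le C_K J^{K-2}\log J .
\]
For instance, with $J=1000$ and $K=4$ no rate faster than
$N^{-1/2^{62}}$ can be guaranteed. Both results concern worst cases,
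not generic models. They are stated precisely in theorem \ref{th:Main}.

Rates slower than $N^{-1/2}$ have long been known for finite mixtures
\citep{Chen1995}. Under strong identifiability the exponent is linear
in the number of components \citep{Heinrich}, and without it the
exponent is governed by systems of polynomial equations \citep{Ho}.
For models close to LLS, \citet{ChenGu} estimate Grade of Membership
models with pure individuals, and \citet{Nguyen} obtain $N^{-1/2}$
rates, with sharp dependence on separation, for Dirichlet mixing
distributions. We know of no earlier worst-case bound on the exponent
for an identifiable LLS subspace.

Our constructions use several older ideas. A chain of inequalities
$\eps_{k-1}\ge\eps_k^2$ is the standard source of poor error bounds in
semidefinite programming \citep{Sturm}. Shrinking the possible support
of a measure by successive nonnegative functions is the core variety
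method \citep{diDio,Blekherman}. \citet[example 2.11]{Blekherman} give
a long sequence of such steps for a specially designed space of
functions, without a bound on stability. The indeterminacy of a factor
seen by only two measurements is classical \citep{Anderson}. What we
add is a way to produce a very long chain of squares from the moments
that an LLS model makes observable, and to make the supporting subspace
depend on the last link of the chain.

Section \ref{sec:Models} defines the exponent. Section
\ref{sec:Ladders} constructs the chain, and section \ref{sec:Ident}
attaches the subspace to it. Sections \ref{sec:Small} and
\ref{sec:Large} give the examples of small and of large dimension.
Upper bounds are proved in section \ref{sec:Consistency}. Section
\ref{sec:Discussion} discusses the scope of the results.

\section{LLS models and their exponents}
\label{sec:Models}

All measurements in this article are binary, and logarithms are to
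base 2. An independent distribution is a point $\beta\in[0,1]^J$. It
gives the response pattern $\ell\in\{0,1\}^J$ the probability
\[
  \pi_\ell(\beta)=\prod_{j=1}^J\beta_j^{\ell_j}(1-\beta_j)^{1-\ell_j}.
\]
The functions $\pi_\ell$ form a basis of the space of multilinear
polynomials. We call two finite signed measures {\em equivalent}, and
write $\sigma\equiv\sigma'$, if every multilinear polynomial has the
same integral under both. The unit mass at a point $t$ is denoted by
$\delta_t$.

\citet{Kovtun} use two coordinates for each binary measurement. In our
coordinates their $K$-dimensional linear subspace becomes an affine
subspace of dimension $K-1$. So, for $1\le K\le J$, a {\em
$K$-dimensional model} is a pair $(Q,\mu)$, where $Q\subset\mbR^J$ is
an affine subspace of dimension $K-1$ and $\mu$ is a probability
measure on $Q\cap[0,1]^J$. Its observed distribution is the vector $p$
with $p_\ell=\int\pi_\ell\,d\mu$. The subspace $Q$ is {\em
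identifiable} if every $K$-dimensional model with the same $p$ has the
same $Q$.

We write $\|p-p'\|=\sum_\ell|p_\ell-p'_\ell|$. To compare subspaces,
let $\Pi_Q$ be the orthogonal projector of $\mbR^{J+1}$ onto the linear
span of $\{1\}\times Q$, and let $\dist(Q,Q')$ be the Frobenius norm of
$\Pi_Q-\Pi_{Q'}$.

Suppose that $Q$ is identifiable. The {\em exponent} $\alpha(Q,\mu)$ is
the infimum of the numbers $a>0$ for which there is a constant $c$ with
\begin{equation}
\label{eq:Exponent}
  \dist(Q,Q')^a\le c\,\|p-p'\|
  \quad\text{for all $K$-dimensional models $(Q',\mu')$.}
\end{equation}
Let $\alpha(J,K)$ be the supremum of these exponents over all
$K$-dimensional models with identifiable subspace.

Inequality (\ref{eq:Exponent}) gives a rate of convergence. Choose a
model whose observed distribution $\bar p$ is closest to the vector of
frequencies; it exists by compactness. Then
$\|\bar p-p\|=O_P(N^{-1/2})$, and its subspace $\bar Q$ satisfies
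\begin{equation}
\label{eq:Rate}
  \dist(\bar Q,Q)=O_P\bigl(N^{-1/(2a)}\bigr)
  \quad\text{for every } a>\alpha(Q,\mu).
\end{equation}

For lower bounds we use the following notion. A {\em slow family of
order $n$}, with constant $C\ge2$, is a family of $K$-dimensional
models $(Q_\eps,\mu_\eps)$, $0\le\eps\le1/C$, such that every $Q_\eps$
is identifiable and
\begin{equation}
\label{eq:Slow}
  \dist(Q_\eps,Q_0)\ge\eps/5,
  \qquad
  \|p_\eps-p_0\|\le(C\eps)^{2^n}.
\end{equation}

\begin{lemma}
\label{lm:TwoPoint}
A slow family of order $n$ has $\alpha(Q_0,\mu_0)\ge2^n$. Moreover, for
every $N$ and every estimator of the subspace, there is a member of the
family under which the error is at least $N^{-1/2^n}/(10C)$ with
probability at least $1/4$.
\end{lemma}

\begin{proof}
The first statement follows by letting $\eps\to0$ in (\ref{eq:Slow}).
For the second, take $\eps=N^{-1/2^n}/C$. Then $\|p_\eps-p_0\|\le1/N$,
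so the two laws of the sample differ by at most $1/2$ on every event.
An estimate cannot be at distance less than $\eps/10$ from both $Q_0$
and $Q_\eps$. Hence the two probabilities of an error of at least
$\eps/10$ add up to at least $1/2$.
\end{proof}

\section{Ladders of segments}
\label{sec:Ladders}

In this section and the next, $H\subset\mbR^I$ is an affine subspace
and $P=H\cap[0,1]^I$. Our aim is a measure on $P$ whose moments forbid
any mass at a certain point, although a change of order $\eps^{2^n}$ in
these moments permits mass $\eps$ there.

A {\em stage} consists of six closed segments $W,T,R_1,R_2,R_3,B$ in
$P$ and nine marked points, called {\em junctions} (figure
\ref{fig:Stage}). These are an input on $W$, an output on $B$, a common
point of $W$ and $T$, and, for each $i$, a common point of $T$ and
$R_i$ and a common point of $R_i$ and $B$.

\begin{figure}[ht]
\centering
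\begin{picture}(230,105)
\put(10,55){\line(1,0){190}}
\put(10,15){\line(1,0){190}}
\put(40,55){\line(0,1){40}}
\multiput(90,15)(40,0){3}{\line(0,1){40}}
\multiput(90,15)(40,0){3}{\circle*{4}}
\multiput(90,55)(40,0){3}{\circle*{4}}
\multiput(40,15)(0,40){3}{\circle*{4}}
\put(46,93){$o_{k-1}$}
\put(36,3){$o_k$}
\put(25,72){$W$}
\put(205,52){$T$}
\put(205,12){$B$}
\put(93,32){$R_1$}
\put(133,32){$R_2$}
\put(173,32){$R_3$}
\end{picture}
\caption{\label{fig:Stage}Stage $k$ of a ladder and its junctions}
\end{figure}

Consider $n$ stages, where stage $k$ has input $o_{k-1}$ and output
$o_k$. We require that any two of the $6n$ segments have at most one
common point, that the $8n+1$ junctions be distinct, and that each
junction lie only on the segments named for it. Any other point lying
on more than one segment is called a {\em crossing}. Let $Z$ be the
union of the segments. The configuration is a {\em ladder of length
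$n$} if each segment $S$ can be given an integer $d_S\ge1$ so that the
following conditions hold.

\begin{enumerate}
\item[(L1)] \emph{Some multilinear polynomial is nonnegative on $P$,
and its zero set in $P$ is $Z$.}
\item[(L2)] \emph{A function on $Z$ is the restriction of a multilinear
polynomial if and only if it is a polynomial of degree at most $2d_S$
on each segment $S$.}
\item[(L3)] \emph{Each segment $S$ has at most $d_S-1$ crossings, all
in its relative interior. No crossing lies between the two junctions of
a segment $R_i$. The segments $T$ and $B$ have $d_S\ge3$.}
\end{enumerate}

\begin{lemma}
\label{lm:Ladder}
Suppose that $P$ contains a ladder of length $n$. Then there are a
constant $C\ge2$ and finitely supported positive measures $\nu_\eps$ on
$P$, $0\le\eps\le1/C$, where $\nu=\nu_0$ has mass at least $1$, such that:
\begin{enumerate}
\item[(S1)] no positive measure on $P$ that is equivalent to a multiple
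of $\nu$ has an atom at $o_n$;
\item[(S2)] $\nu_\eps+\eps\delta_{o_n}\equiv\nu+\eps_0\delta_{o_0}$,
where $0\le\eps_0\le\frac12(C\eps)^{2^n}$;
\item[(S3)] $\nu_\eps$ has three atoms on a line on which some
multilinear polynomial has degree exactly two.
\end{enumerate}
In addition, $\nu_\eps$ has at least two atoms in the relative interior
of every segment $T$ and $B$.
\end{lemma}

\begin{proof}
{\em The measure.}
On each segment $S$ fix an affine coordinate $x$. We choose a set of
interior points of $S$, called {\em nodes}, which includes all
crossings on $S$ and no junction. There are $d_S-1$ nodes if $S$ is a
segment $B$, and $d_S$ nodes otherwise. Let $\omega_S$ be the monic
polynomial whose roots are the nodes of $S$.

The nodes of $W$, $T$ and $B$ are otherwise arbitrary. In stage $k$, we
choose the nodes of $R_i$ and positive constants $c_0,\dots,c_3$ so
that the polynomials
\begin{equation}
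\label{eq:Certificate}
  c_0\omega_W^2\ \text{on }W,\qquad
  \omega_T^2\ \text{on }T,\qquad
  c_i\omega_{R_i}^2\ \text{on }R_i,\qquad
  (x-o_k)^2\omega_B^2\ \text{on }B
\end{equation}
agree at the junctions. The constants take care of the junctions on
$T$. If $y$ and $y'$ are the junctions of $R_i$, it remains to give the
ratio $\omega_{R_i}(y')^2/\omega_{R_i}(y)^2$ a prescribed positive
value. By (L3), at least one node of $R_i$ is not a crossing. We put
all such nodes between $y$ and $y'$. A node $x$ contributes the factor
$(y'-x)^2/(y-x)^2$, which maps the interval between $y$ and $y'$
bijectively onto $(0,\infty)$. So distinct nodes with the required
product of factors exist.

Let $\nu_S$ put unit mass at each node of $S$. Let $\nu^{(k)}$ be the
sum of the $\nu_S$ over stage $k$, and let $\nu=\sum_k\nu^{(k)}$.

{\em Proof of (S1).}
For $1\le k\le n+1$ we define a function $f_k$ on $Z$. If $k\le n$, it
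is given on stage $k$ by (\ref{eq:Certificate}). If $k\ge2$, it is
given on the segment $B$ of stage $k-1$ by
\[
  c\,(x-y_1)(x-y_2)(x-y_3)\,\omega_B(x),
\]
where $y_i$ is the junction of this segment with $R_i$. Here $c$ is
chosen to match the value of (\ref{eq:Certificate}) at $o_{k-1}$, or to
give the value $1$ there if $k=n+1$. This polynomial has degree
$d_B+2\le2d_B$. On all other segments $f_k=0$.

These definitions agree at junctions, and all give zero at crossings.
By (L2), $f_k$ extends to a multilinear polynomial. It vanishes on the
set $Y$ of all nodes, and $f_k(o_{k-1})>0$.

For $k\le n$, let $Z_k$ be the union of $Y$ and the stages $k,\dots,n$.
Put $Z_{n+1}=Y\cup\{o_n\}$ and $Z_{n+2}=Y$. For every $k\le n+1$, the
function $f_k$ is nonnegative on $Z_k$, and its zero set in $Z_k$ is
$Z_{k+1}$.

Let $\sigma$ be a positive measure on $P$ equivalent to a multiple of
$\nu$. By (L1), it is concentrated on $Z=Z_1$. Since
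$\int f_k\,d\sigma=0$ for every $k$, it is concentrated in turn on
$Z_2,\dots,Z_{n+2}$. The last set does not contain $o_n$.

{\em Perturbation on one segment.}
Let $S$ have $q$ nodes, and let $y_j$ be $2d_S+1-2q$ distinct points of
$S$ that are not nodes. Consider the map
\[
  (w_i,x_i,b_j)\longmapsto
  \sum_{i=1}^q w_i\delta_{x_i}-\sum_j b_j\delta_{y_j},
\]
with values in the dual of the space of polynomials of degree at most
$2d_S$. Its derivative is invertible when $w_i=1$, $b_j=0$ and the
$x_i$ are the nodes. Indeed, a polynomial annihilated by the image of
the derivative has double zeros at the nodes and vanishes at the $y_j$.
It has $2d_S+1$ zeros, and so it is zero.

By the inverse function theorem, for every signed measure $\sigma$ on
$S$ of small enough total variation $|\sigma|$ we can therefore solve
\begin{equation}
\label{eq:OneSegment}
  \nu'_S+\sigma\equiv\nu_S+\sum_j b_j\delta_{y_j}.
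\end{equation}
Here $b_j=O(|\sigma|)$, and $\nu'_S$ is a positive measure with $q$
atoms in the interior of $S$, whose weights and positions differ from
those of $\nu_S$ by $O(|\sigma|)$.

{\em Proof of (S2) and (S3).}
Let $\eps_k\ge0$ be small. We apply (\ref{eq:OneSegment}) to the
segments of stage $k$ in the following order.
\begin{enumerate}
\item On $B$, take $\sigma=\eps_k\delta_{o_k}$, and let the three
points $y_j$ be the junctions with $R_1,R_2,R_3$.
\item On $R_i$, let $\sigma$ be the signed mass just obtained at its
junction with $B$, and let $y_1$ be its junction with $T$.
\item On $T$, let $\sigma$ be the sum of the three signed masses just
obtained, and let $y_1$ be its junction with $W$.
\item On $W$, let $\sigma$ be the signed mass just obtained, and let
$y_1=o_{k-1}$.
\end{enumerate}
When the six relations are added, the masses at the inner junctions
cancel. We get
\begin{equation}
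\label{eq:OneStage}
  \tilde\nu^{(k)}+\eps_k\delta_{o_k}
  \equiv\nu^{(k)}+\eps_{k-1}\delta_{o_{k-1}},
\end{equation}
where $\tilde\nu^{(k)}$ is the sum of the measures $\nu'_S$ and
$\eps_{k-1}$ is a real number. Integrating $f_k$ gives
\[
  \eps_{k-1}f_k(o_{k-1})=\int f_k\,d\tilde\nu^{(k)}.
\]
On each segment of stage $k$, the function $f_k$ is nonnegative and has
double zeros at the nodes. The atoms have moved from the nodes by
$O(\eps_k)$. Hence there is $C\ge2$ such that, in every stage, the
construction is possible for $0\le\eps_k\le1/C$ and gives
$0\le\eps_{k-1}\le C\eps_k^2$.

Start with $\eps_n=\eps$ and proceed down to $k=1$. Then
$C\eps_0\le(C\eps)^{2^n}$. Adding the relations (\ref{eq:OneStage})
proves (S2) for $\nu_\eps=\sum_k\tilde\nu^{(k)}$. Property (S3) and the
last statement follow from (L2) and from $d_T,d_B\ge3$.
\end{proof}

\begin{remark}
\label{rm:Constant}
The constant needed for a stage depends only on the numbers $d_S$ and
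on the coordinates of the nodes and junctions along its segments. If
these are the same for all stages, then $C$ does not depend on $n$,
$I$ or $H$.
\end{remark}

\section{Identifiability of the supporting subspace}
\label{sec:Ident}

All measures of lemma \ref{lm:Ladder} lie in the same subspace. We now
add two measurements so that the subspace can turn only if additional
mass can be brought to $o_n$.

The {\em hull} of a positive measure is the affine hull of its support.
Its dimension is the rank of the covariance matrix of the normalized
measure. We say that a positive measure $\sigma$ on $P$ {\em
determines} $H$ if every positive measure on $[0,1]^I$ that is
equivalent to $\sigma$ and has a hull of dimension at most $\dim H$ has
hull $H$.

\begin{lemma}
\label{lm:Pair}
Suppose that finitely supported positive measures $\nu_\eps$ on $P$,
with $\nu=\nu_0$ of mass at least $1$, and points $o_0,o_n\in P$
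satisfy (S1)--(S3). Suppose also that
\begin{enumerate}
\item[(S4)] $\nu_\eps+(1+\eps)\delta_{o_n}$ determines $H$ for
$0\le\eps\le1/C$.
\end{enumerate}
Then there is a slow family of order $n$, with the same constant $C$,
for $J=I+2$ and $K=\dim H+2$.
\end{lemma}

\begin{proof}
Write $t$ for the first $I$ coordinates. Replace the last two by
$u_1=2\beta_{J-1}-1$ and $u_2=2\beta_J-1$, which range over $[-1,1]$. Put
\[
  \lambda=\frac1{1+\eps},\qquad
  Q_\eps=\{(t,u_1,u_2):\ t\in H,\ u_2=\lambda u_1\}.
\]
By (S3) there is a function $\varphi$ such that
$\int\varphi f\,d\nu_\eps$ vanishes for every affine $f$, but not for
every multilinear $f$: let $\varphi\nu_\eps$ be the second divided
difference at the three atoms. Let $\hat\nu_\eps$ be the image of
$\nu_\eps$ under $t\mapsto(t,\eta\varphi(t),\lambda\eta\varphi(t))$.
We take $\eta=0$ for $\eps=0$, and a small $\eta>0$ for $\eps>0$. Define
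\begin{equation}
\label{eq:Family}
  \hat\mu_\eps=\hat\nu_\eps+\frac{1+\eps}{2}
  \bigl(\delta_{(o_n,1,\lambda)}+\delta_{(o_n,-1,-\lambda)}\bigr),
\end{equation}
and let $\mu_\eps$ be $\hat\mu_\eps$ divided by its mass.

{\em The inequalities (\ref{eq:Slow}).}
Suppose for a moment that $\eta=0$, and let $f(t)$ be multilinear.
Under $\hat\mu_\eps$, the functions $u_1f$ and $u_2f$ have integral
$0$, and $u_1u_2f$ has integral $f(o_n)$, whatever $\eps$ is. Together
with (S2), this gives
$\hat\mu_\eps-\hat\mu_0\equiv\eps_0\delta_{(o_0,0,0)}$. As $\hat\mu_0$
has mass at least $2$, it follows that
$\|p_\eps-p_0\|\le\eps_0\le\frac12(C\eps)^{2^n}$. For $\eps>0$ we can
therefore choose $\eta>0$ so small that $|\eta\varphi|<1$ and the
second inequality in (\ref{eq:Slow}) holds.

For the first inequality, let $\beta_0$ be the additional coordinate in
$\mbR^{J+1}$. The linear form
$2\beta_J-2\lambda\beta_{J-1}-(1-\lambda)\beta_0$ vanishes on
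$\{1\}\times Q_\eps$ and has norm at most $3$. It takes the value
$\sqrt2(1-\lambda)$ at the unit vector $(0,\dots,0,1,1)/\sqrt2$, which
lies in the span of $\{1\}\times Q_0$. Hence
$\dist(Q_\eps,Q_0)\ge\sqrt2(1-\lambda)/3\ge\eps/5$.

{\em Identifiability.}
Let $(Q',\mu')$ be a $K$-dimensional model with $\mu'\equiv\mu_\eps$.
Means, and covariances of distinct coordinates, are the same under
$\mu'$ and $\mu_\eps$. So $u_1$ and $u_2$ have mean zero, are
uncorrelated with $t$, and have positive covariance. The covariance
matrix of $\mu'$ is thus block diagonal. Its rank is at most
$\dim H+1$, and its $u$-block is not zero. The $t$-block then has rank
at most $\dim H$, and by (S4) the $t$-marginal has hull $H$.
Consequently the $u$-block has rank one, and
\[
  Q'=\{(t,u_1,u_2):\ t\in H,\ u_2=\lambda'u_1\}
  \quad\text{for some }\lambda'>0.
\]
It remains to show that $\lambda'=\lambda$.

If $\eps>0$, choose a multilinear $f(t)$ with
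$\int\varphi f\,d\nu_\eps\ne0$. The integral of $u_1f$ is not zero, and
both $\lambda$ and $\lambda'$ equal the ratio of the integrals of
$u_2f$ and $u_1f$.

If $\eps=0$, put $\kappa=\min(\lambda',1/\lambda')$. Since
$|u_1|,|u_2|\le1$, we have $u_1u_2\le\kappa$ on the support of $\mu'$.
Scale $\mu'$ to the mass of $\hat\mu_0$, and let $\sigma$ be the
$t$-marginal of the positive measure $(\kappa-u_1u_2)\mu'$. For
multilinear $f(t)$, the product $(\kappa-u_1u_2)f$ is multilinear, so
its integral can be computed from (\ref{eq:Family}). This gives
\[
  \sigma+(1-\kappa)\delta_{o_n}\equiv\kappa\nu .
\]
By (S1), $\kappa=1$. Hence $\lambda'=1=\lambda$.
\end{proof}

\section{Models of small dimension}
\label{sec:Small}

Our first ladder is made of lines of a rectangular grid.

\begin{theorem}
\label{th:Small}
Let $K\ge4$ and $d=\lfloor J/(8(K-3))\rfloor\ge3$. Then there is a slow
family of $K$-dimensional models on $J$ binary measurements of order
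\[
  n=\bigl\lfloor (d^{K-3}-1)/2\bigr\rfloor ,
\]
with a constant depending on $J$ and $K$. In every model of the family,
all response patterns have positive probability.
\end{theorem}

\begin{proof}
Put $m=K-3$ and $e=3m(d-1)$. The subspace $H\subset\mbR^{J-2}$ has
coordinates $t_0,\dots,t_m$. On $H$, we let $2e$ of the $\beta_j$ equal
$t_0$, and for each $i\ge1$ we let $2d$ of them equal $t_i$. This uses
$8md-6m\le J-2$ measurements. The remaining $\beta_j$ equal $1/2$.
Thus $P$ is identified with $[0,1]^{m+1}$.

Choose sets $G_i\subset(0,1)$ with $|G_0|=e$ and $|G_i|=d$ for $i\ge1$.
The restrictions of multilinear polynomials to $H$ are exactly the
polynomials of degree at most $2|G_i|$ in each $t_i$. A {\em grid line}
in direction $i$ is a segment on which $t_i$ ranges over $[0,1]$ and
each other $t_j$ has a fixed value in $G_j$. For such a segment put
$d_S=|G_i|$.

{\em The segments.}
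The grid $G_1\times\dots\times G_m$ has a Hamiltonian path, obtained by
induction on $m$ by traversing successive layers in opposite orders.
Let $b_0,\dots,b_{2n}$ be its first vertices. Each edge changes one
coordinate between two adjacent values. Call this coordinate, together
with the unordered pair of values, the {\em type} of the edge. There
are $m(d-1)$ types. Divide $G_0$ among them, so that each type has
three {\em labels} of its own.

In stage $k$ let
\[
  T=[0,1]\times\{b_{2k-1}\},\qquad B=[0,1]\times\{b_{2k}\}.
\]
Let $R_1,R_2,R_3$ be the grid lines through $(\xi,b_{2k-1})$ and
$(\xi,b_{2k})$, where $\xi$ runs over the three labels of the edge
$b_{2k-1}b_{2k}$. Let $W$ be the grid line through
$o_{k-1}=(\xi,b_{2k-2})$ and $(\xi,b_{2k-1})$, where $\xi$ is one label
of the edge $b_{2k-2}b_{2k-1}$. Finally, let $o_n=(\xi,b_{2n})$ for
some $\xi\in(0,1)\setminus G_0$.

A line of $G_1\times\dots\times G_m$ contains at most one edge of each
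type. Hence segments $W$ and $R_i$ with the same label are distinct
parallel lines, and all the segments $W$ and $R_i$ are pairwise
disjoint. So are all the segments $T$ and $B$. This gives the
requirements on junctions. Crossings are grid points, every segment has
at least two grid points that are junctions, and the junctions of $R_i$
are adjacent grid points. As $e\ge3$, condition (L3) holds.

{\em Condition (L1).}
Let $\Omega_i(t_i)$ be the monic polynomial with roots $G_i$, and let
$\Lambda_{i,g}(t_i)$, $g\in G_i$, be the Lagrange basis on $G_i$.
Consider the following polynomials:
\begin{enumerate}
\item $\Omega_i\Omega_j$, for $i<j$;
\item $\Omega_i\prod_{j\ne i}\Lambda_{j,g_j}$, for each grid line
$\{t_j=g_j,\ j\ne i\}$ that is not one of our segments;
\item $\prod_j\Lambda_{j,g_j}$, for each grid point $g\notin Z$.
\end{enumerate}
All of them vanish on $Z$. A common zero of those of the first kind
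lies on a grid line. Those of the other two kinds exclude the points of
grid lines outside $Z$. Each polynomial has degree at most $|G_i|$ in
$t_i$, so the sum of their squares proves (L1).

{\em Condition (L2).}
Restrictions of multilinear polynomials clearly have the stated
degrees. Conversely, let $f$ be a function on $Z$ with these degrees.
After subtracting a Lagrange interpolant on the grid, we may assume
that $f$ vanishes at all grid points in $Z$. On a segment
$S=\{t_j=g_j,\ j\ne i\}$ it is then a polynomial $q_S(t_i)$ divisible
by $\Omega_i$. The product $q_S\prod_{j\ne i}\Lambda_{j,g_j}$ equals
$f$ on $S$ and vanishes on every other grid line. The sum of these
products extends $f$.

{\em Condition (S4).}
Lemma \ref{lm:Ladder} now provides the measures $\nu_\eps$. A
hyperplane in $\mbR^m$ contains at most $d^{m-1}<2n$ grid points, so
$b_1,\dots,b_{2n}$ span $\mbR^m$ affinely. As $\nu_\eps$ has two atoms
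on each $T$ and $B$, the covariance matrix $\Sigma$ of
$(t_0,\dots,t_m)$ under the normalized measure
$\nu_\eps+(1+\eps)\delta_{o_n}$ is invertible.

Take an equivalent measure whose hull has dimension at most $m+1$, and
regard the centered coordinates as vectors in its $L^2$ space. Call a
set of measurements {\em full} if it consists of one copy of each
$t_i$. Two disjoint full sets have cross-covariance matrix $\Sigma$.
Hence the centered coordinates span a space of dimension exactly $m+1$,
and every full set is a basis of it. If $j$ and $j'$ are copies of the
same $t_i$, then $\beta_j-\beta_{j'}$ has mean zero and is orthogonal
to a full set avoiding $j$ and $j'$. So it vanishes almost surely. The
same argument applies to $\beta_j-1/2$ for the constant measurements.
The hull is therefore $H$.

Lemma \ref{lm:Pair} gives a slow family of dimension $m+3=K$. Each
$\mu_\eps$ has an atom in $(0,1)^J$, so all patterns have positive
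probability.
\end{proof}

\section{Models of large dimension}
\label{sec:Large}

The grid spends several measurements on each latent coordinate. To make
the number of stages comparable with the number of response patterns,
we use a section of the cube by a single hyperplane.

Let $r=\lfloor s/2\rfloor$, where $s\ge2$. The vertices of the {\em
Johnson graph} are the vectors in $\{0,1\}^s$ of weight $r$, and two of
them are adjacent if they differ in two coordinates. A path is {\em
induced} if only consecutive vertices of it are adjacent. The next
lemma combines the path argument of \citet{Gyarfas} with the usual
averaging bound for vertex-transitive graphs \citep[see][]{Babai}.

\begin{lemma}
\label{lm:Path}
The Johnson graph has an induced path with at least $c\,2^s/s^{7/2}$
vertices, where $c>0$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $M=\binom sr$, and let $\Gamma_0$ be the whole graph. Start at any
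vertex $v_1$. Given an induced path $v_1,\dots,v_k$, delete these
vertices and all their neighbors. If a component $\Gamma_k$ with more
than $M/2$ vertices remains, it is contained in $\Gamma_{k-1}$. The
inclusion is proper, because $v_k$ has a neighbor in $\Gamma_{k-1}$. As
$\Gamma_{k-1}$ is connected, some vertex
$v_{k+1}\in\Gamma_{k-1}\setminus\Gamma_k$ has a neighbor in $\Gamma_k$.
This vertex was deleted at step $k$ and is not $v_k$, so it is adjacent
to $v_k$ and to no earlier vertex of the path. We append it and continue.

When the process stops, the deleted set $X$ leaves no component with
more than $M/2$ vertices. Choose two vertices independently and
uniformly, and then a uniform shortest path between them. This path
meets $X$ with probability at least $1/2$. It has at most $r+1$
vertices, so by symmetry it contains a given vertex with probability at
most $(r+1)/M$. Thus $|X|\ge M/(2r+2)$. Each vertex of the induced path
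accounts for at most $r(s-r)+1$ elements of $X$, and $M$ is of order
$2^s/\sqrt s$.
\end{proof}

\begin{theorem}
\label{th:Large}
There are absolute constants $c>0$ and $C$ such that, for every large
$J$, there is a slow family of $(J-7)$-dimensional models on $J$ binary
measurements with constant $C$ and order $n\ge c\,2^J/J^{7/2}$.
\end{theorem}

\begin{proof}
Put $s=J-10$. Let $H\subset\mbR^{s+6}$ consist of the points whose
first $s$ coordinates $z$ satisfy $\sum_jz_j=r$ and whose last six
coordinates have a common value $x$. Thus $\dim H=s$. Let
$b_0,\dots,b_{2n}$ be an induced path of the length given by lemma
\ref{lm:Path}, with one vertex dropped if necessary. Fix $\xi_i=(i+1)/5$
for $0\le i\le3$.

In the coordinates $(z,x)$, stage $k$ consists of
\begin{align*}
  W&=[b_{2k-2},b_{2k-1}]\times\{\xi_0\}, &
  T&=\{b_{2k-1}\}\times[0,1],\\
  R_i&=[b_{2k-1},b_{2k}]\times\{\xi_i\}, &
  B&=\{b_{2k}\}\times[0,1],
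\end{align*}
and $o_k=(b_{2k},\xi_0)$. Put $d_T=d_B=3$ and $d_W=d_{R_i}=1$. There
are no crossings, so (L3) holds.

For an edge $E=[b,b']$ of the path, let $\psi_E(z)=\pi_{b\vee b'}(z)$,
where $b\vee b'$ is the coordinatewise maximum. If $E$ is parametrized
by $\tau\in[0,1]$, then $\psi_E=\tau(1-\tau)$ on $E$. On any other edge
of the path $\psi_E=0$. Otherwise the two edges would have the same
coordinatewise maximum, and their endpoints would include three
pairwise adjacent vertices. Note also that, on the path, $\pi_{b_k}$
vanishes outside the edges containing $b_k$. It equals $1$ at $b_k$ and
$0$ at the other vertices.

{\em Condition (L1).}
Let $\Xi_E$ be the set of values $\xi_i$ used over the edge $E$. Consider
\[
  \sum_{a}\pi_a(z)
  +\sum_E\psi_E(z)\prod_{\xi\in\Xi_E}(x-\xi)^2
  +\pi_{b_0}(z)(x-\xi_0)^2,
\]
where $a$ runs over the vectors of weight $r$ that are not on the path.
This function has degree at most $6$ in $x$, so it is the restriction
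of a multilinear polynomial. It is nonnegative on $P$ and vanishes on $Z$.

Conversely, let it vanish at $(z,x)\in P$. Consider the smallest face
of $[0,1]^s$ containing $z$. By the first sum, all vertices of weight
$r$ of this face lie on the path. As $\sum_jz_j=r$, the face does not
have dimension one. If its dimension were at least three, it would have
three pairwise adjacent vertices of weight $r$. Hence $z$ is a vertex
of the path or lies between two adjacent vertices of it. Since the path
is induced, $z$ lies on the path. The other two terms now force
$(z,x)\in Z$.

{\em Condition (L2).}
Only two coordinates vary along $W$ or $R_i$, and six along $T$ or $B$.
So multilinear polynomials have the stated degrees. Conversely, let $f$
have these degrees on $Z$. Subtract
\[
  \pi_{b_0}(z)f(o_0)+\sum_{k=1}^{2n}\pi_{b_k}(z)f(b_k,x).
\]
The remainder vanishes on all segments $T$ and $B$. On every other
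segment it is a multiple of $\tau(1-\tau)$. It therefore equals
$\sum_E\psi_E(z)q_E(x)$ for suitable polynomials $q_E$ of degree at
most two.

All stages have the same degrees and the same coordinates of junctions,
so we can use the same nodes in all of them. Lemma \ref{lm:Ladder} and
remark \ref{rm:Constant} give measures $\nu_\eps$ satisfying (S1)--(S3)
with an absolute constant $C$.

{\em Condition (S4).}
To secure this condition we add two measurements $y=(y_1,y_2)$. Let
$\sigma$ put unit mass at each vertex of $[0,1]^{s+6}$ that lies in
$H$. These vertices span $H$ affinely, and no two of them are joined by
an edge of the cube. A point of the cube that is not a vertex gives
positive probability to both ends of some edge. Hence $\sigma$ is the
only positive measure on the cube equivalent to $\sigma$. Put
\[
  H^*=H\times\{y_1=y_2\},\qquad
  \nu^*_\eps=\nu_\eps\otimes\delta_{(0,0)}+\sigma\otimes\delta_{(1,1)},
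  \qquad o_k^*=(o_k,0,0).
\]

Consider a positive measure on $[0,1]^{s+8}$ that is equivalent to
$\rho\otimes\delta_{(0,0)}+\sigma\otimes\delta_{(1,1)}$, where $\rho$
is a nonzero positive measure on $P$. It gives integral zero to
$y_1(1-y_2)+y_2(1-y_1)$, so it is concentrated where $y=(0,0)$ or
$y=(1,1)$. Its two parts are equivalent to $\rho$ and to $\sigma$.

Taking $\rho=\nu$ shows that (S1) passes to the starred objects. So do
(S2) and (S3). For any $\rho$, the second part equals $\sigma$, so the
hull contains $H\times\{(1,1)\}$. The hull also contains the barycenter
of the first part, which is a point of $H\times\{(0,0)\}$. Thus it
contains $H^*$, and (S4) follows.

Lemma \ref{lm:Pair} applies with $I=s+8$ and $\dim H^*=s+1$. It gives
$s+10=J$ measurements and dimension $s+3=J-7$.
\end{proof}

By lemma \ref{lm:TwoPoint}, as long as $N\le2^{2^n}$, every estimator
errs on some member of this family by at least the absolute constant
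$1/(20C)$, with probability at least $1/4$.

\section{Rate of consistency of LLS estimators}
\label{sec:Consistency}

For upper bounds we use the following special case of the effective
{\L}ojasiewicz inequality of \citet[theorem 1 of the arXiv
version]{Basu}.

\begin{quote}
Let $A\subset\mbR^v$ be a compact set defined by finitely many
polynomial equations and inequalities of degree at most $e$, where
$e\ge2$. Let $f$ and $g$ be polynomials of degree at most $e$, and
suppose that every zero of $f$ in $A$ is a zero of $g$. Then
$|g|^a\le c|f|$ on $A$ for some $c$ and some $a\le(8e)^{2(v+7)}$.
\end{quote}

\begin{lemma}
\label{lm:Atoms}
Let $(Q,\mu)$ be a $K$-dimensional model with identifiable subspace,
and let $D\ge1$. Then (\ref{eq:Exponent}) holds for all $K$-dimensional
models $(Q',\mu')$ with at most $D$ atoms, with
\[
  \log a=O\bigl(K(J+D)\log(2J)\bigr),
\]
where the implied constant is absolute.
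\end{lemma}

\begin{proof}
Describe such a model by a $(J+1)\times K$ matrix $U$ with orthonormal
columns, vectors $g_1,\dots,g_D\in\mbR^K$ with
$Ug_i=(1,\beta^i)\in\{1\}\times[0,1]^J$, and a probability vector $w$.
These data form a compact set in $v=(J+1)K+D(K+1)$ variables. Put
\[
  f=\sum_\ell\Bigl(\sum_iw_i\pi_\ell(\beta^i)-p_\ell\Bigr)^2,
  \qquad g=\|UU^T-\Pi_Q\|_F^2 .
\]
All degrees are at most $4J+2$, and identifiability says that $f=0$
implies $g=0$. Apply the quoted inequality.
\end{proof}

On any affine subspace of dimension $K-1$, the functions $\pi_\ell$
span a space of dimension at most
\[
  D(J,K)=\min\left\{2^J,\binom{J+K-1}{K-1}\right\},
\]
and this space contains the constants. By Carath\'eodory's theorem,
every mixing distribution is equivalent to one on the same subspace
with at most $D(J,K)$ atoms. Thus
\begin{equation}
\label{eq:Upper}
  \log\alpha(J,K)\le O\bigl(K(J+D(J,K))\log(2J)\bigr).
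\end{equation}
For fixed $K$ one power of $J$ can be saved.

\begin{lemma}
\label{lm:Fixed}
For fixed $K\ge3$ and large $J$, $\log\alpha(J,K)\le C_KJ^{K-2}\log J$.
\end{lemma}

\begin{proof}
Put $m=K-1$ and fix a model $(Q,\mu)$ with identifiable subspace. Let
$(Q',\mu')$ be any $K$-dimensional model and $\theta=\|p-p'\|$.
Constants in $O(\theta)$ and $O(\sqrt\theta)$ will not depend on
$(Q',\mu')$. As $\dist$ is bounded, we may assume that $\theta$ is small.

Let $\Sigma$ and $\Sigma'$ be the covariance matrices of $\mu$ and
$\mu'$. The means and the off-diagonal entries differ by $O(\theta)$.
The matrix $\Sigma'-\Sigma$ has rank at most $2m$, so none of its
principal submatrices of order $2m+1$ is strictly diagonally dominant.
Hence its diagonal entries are also $O(\theta)$ outside a set $E$ of at
most $2m$ measurements.

Suppose first that $\Sigma$ keeps rank $m$ after deletion of any $2m$
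measurements. Then it has $m$ independent columns with indices outside
$E$, and these span the direction of $Q$. The corresponding columns of
$\Sigma'$ differ from them by $O(\theta)$, and so span the direction of
$Q'$. There are finitely many choices of columns. Therefore
$\dist(Q,Q')=O(\theta)$ and $\alpha(Q,\mu)\le1$.

Otherwise, deletion of some set $E_0$ of $2m$ measurements leaves rank
at most $m-1$. Let $F$ be the complement of $E\cup E_0$. The marginal
of $\mu$ on $F$ has a hull of dimension at most $m-1$. Let $\Phi$
project the coordinates in $F$ orthogonally onto this hull and leave
the other coordinates unchanged. The function
$h(\beta)=|\beta-\Phi\beta|^2$ is a quadratic polynomial in the
coordinates in $F$, and $\int h\,d\mu=0$. Hence $\int h\,d\mu'=O(\theta)$.

The functions $\pi_\ell\circ\Phi$ and $h$ span a space that contains
the constants and has dimension at most
\[
  D=2^{4m}\binom{J+m-1}{m-1}+1 .
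\]
By Carath\'eodory's theorem, some probability measure $\mu''$ with at
most $D$ atoms in the support of $\mu'$ gives them the same integrals
as $\mu'$. On the cube, $|\pi_\ell-\pi_\ell\circ\Phi|=O(\sqrt h)$. So
the observed distribution $p''$ of $(Q',\mu'')$ satisfies
$\|p''-p'\|=O(\sqrt\theta)$. Lemma \ref{lm:Atoms} now gives
$\dist(Q,Q')^a=O(\sqrt\theta)$, and so $\alpha(Q,\mu)\le2a$. Since $D$
is of order $J^{K-2}$, the lemma follows.
\end{proof}

Theorems \ref{th:Small} and \ref{th:Large} bound the exponent from
below, through lemma \ref{lm:TwoPoint}. Inequality (\ref{eq:Upper}) and
lemma \ref{lm:Fixed} bound it from above. Together they give the main
result.

\begin{theorem}
\label{th:Main}
For LLS models on $J$ binary measurements, with $J$ large, the
following statements hold.
\begin{enumerate}
\item[(a)] There are absolute constants $c,C>0$ such that
\[
  c\,2^JJ^{-7/2}\le\log\max_K\alpha(J,K)\le C\,2^JJ\log J .
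\]
\item[(b)] For every fixed $K\ge4$ there are constants $c_K,C_K>0$ such that
\[
  c_KJ^{K-3}\le\log\alpha(J,K)\le C_KJ^{K-2}\log J .
\]
\item[(c)] Uniformly for $4\le K\le J/24$,
\[
  \log\log\alpha(J,K)=K\log(J/K)+O(K+\log J).
\]
\end{enumerate}
The upper bounds give rates for the minimum distance estimator, by
(\ref{eq:Rate}). The lower bounds apply to every estimator, in the
sense of lemma \ref{lm:TwoPoint}.
\end{theorem}

\begin{proof}
Only (c) needs a computation. In theorem \ref{th:Small} we have
$d\ge J/(16K)$ and $n\ge d^{K-3}/4$. In (\ref{eq:Upper}) we have
$D(J,K)\le\binom{J+K}{K}\le(6J/K)^K$. Taking logarithms gives the two bounds.
\end{proof}

\section{Discussion}
\label{sec:Discussion}

For the supporting subspace and binary measurements, the consistency
theorem of \citet{Kovtun} can be strengthened to a polynomial rate.
Theorem \ref{th:Main} shows that identifiability alone guarantees
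almost nothing about the exponent of this rate. Smallness of $K$
relative to $J$ does not help: the models of theorem \ref{th:Small} lie
far inside the range of dimensions covered by the generic
identifiability theorem of that article.

The slow models are exceptional. The proof of lemma \ref{lm:Fixed}
gives the usual rate $N^{-1/2}$ whenever the latent covariance matrix
keeps rank $K-1$ after any $2(K-1)$ measurements are deleted. This is a
condition of the type used by \citet{Anderson}. In theorem
\ref{th:Small}, a latent direction seen by only two measurements is
enough to lose this rate.

The examples also separate identifiability from identifiability by
linear algebra. In $\hat\mu_0$, replace the values $u=\pm(1,1)$ by
$u=\pm(\lambda^{-1/2},\lambda^{1/2})$. All multilinear moments are
preserved, and the measure now lies on $Q_\eps$, although partly
outside the cube. So the moment matrix of $p_0$ has a completion
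corresponding to each $Q_\eps$. Only the requirement that the mixing
distribution be a positive measure on the cube selects $Q_0$. This is
why we use the minimum distance estimator in (\ref{eq:Rate}), and not
the estimator based on the moment matrix.

Some questions remain open. For fixed $K\ge4$, our bounds on
$\log\alpha(J,K)$ differ by a factor of order $J\log J$. For $K=3$ we
have only the upper bound, and we do not know whether the exponent can
be exponential in $J$. We have not treated measurements with more than
two outcomes.

\end{document}
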